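# Compared with Working Alone: A Short Proof of the Equilibrium Gap in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Haghtalab, Phillips, and Shao showed that incentives can make collaboration expensive. For both linear and random coverage utilities, there are instances with $k$ agents in which every stable or envy-free equilibrium uses $\Omega(\sqrt k)$ times as many samples as the social optimum. We give a short proof of this theorem that treats both utilities and both equilibrium notions at once. The idea is to add about $\sqrt k$ agents whose data overlap with nobody else's. Their contributions cap that of the most useful agent, and a single count of samples finishes the proof. We also give brief proofs of the existence and structure theorems from the same paper.

## 1 Introduction

When learning agents pool their data, the cheapest way to satisfy everyone may be to place most of the sampling on one agent whose data is widely useful. That agent has reason to object. She may be able to reach her own goal with fewer samples, or after trading workloads with someone else. Blum et al. (2021) call a feasible allocation *stable* if nobody has the first objection, and *envy-free* if nobody has the second. Their main quantitative theorem says that either requirement can raise the total number of samples by a factor of $\Omega(\sqrt k)$.

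In this paper, we derive that theorem from one observation, valid whenever the agents' tasks are equally hard:

> *a workload that suffices for an agent who gets no help suffices for every agent.*

In an equilibrium of either kind, therefore, nobody works more than an agent who gets no help. We put such agents into the instance and call them *loners*.

**Sample Complexity of Equilibria.** Section 3 proves the $\Omega(\sqrt k)$ bound for every $k\ge 7$. Our instance has every property required by the original theorem. Like the original instance, it also has real-valued strategies, one threshold common to all agents, and a symmetric positive semidefinite (PSD) matrix in the linear case. The proof uses no outside results and is independent of the later sections.

**Existence and Structure of Equilibria.** Sections 4 and 5 shorten the proofs of two other principal results of Blum et al., using standard ideas from complementarity theory. Section 5 also shows that $\sqrt k$ is the right order for the Price of Stability with PSD linear utilities.

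### 1.1 Related Work

The closest work is the proof of Blum et al. (2021, Appendix E), which is the only earlier proof of the full theorem that we know. It introduced the flower construction, in which a *core* agent overlaps about $\sqrt k$ groups of about $\sqrt k$ *petal* agents. We keep this shape, along with the cheap solution in which the core does the petals' work.

Their analysis has four cases, one for each utility and equilibrium notion. In each case it shows that all petals contribute equally, first within a group and then across groups. It then bounds the core's contribution by comparing her utility with a petal's. The coverage cases also use explicit utility formulas, Jensen's inequality, and exponential estimates. Our proof needs none of these steps. Its new ingredients are the loners and a sum over the petals' constraints, and its lower bound uses the incentives of the core alone.

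Haghtalab, Qiao, and Yang (2024) give a simple double-star network with Price of Stability $\Omega(k)$ for linear utilities. Its matrix has off-diagonal entries equal to $1$ and is not PSD, so it does not give the theorem considered here. They also study individual rationality, which forbids an agent to work more than she would alone. Our loners make envy-freeness enforce a similar cap. Procaccia, Shao, and Shapira (2025) show that the Price of Stability is unbounded in a different model with high-probability PAC objectives.

## 2 Problem Formulation

We recall the model of Blum et al. (2021).

### 2.1 The General Framework

Each of $k$ agents chooses a contribution $\theta_i\ge0$. The *cost* of $\boldsymbol\theta\in\mathbb R_+^k$ is $\mathbf 1^\top\boldsymbol\theta$. Agent $i$ has a utility $u_i$, non-decreasing in every coordinate, and she is *satisfied* if $u_i(\boldsymbol\theta)\ge\mu_i$. We call $\boldsymbol\theta$ *feasible* if it satisfies all agents. A feasible solution of least cost is *socially optimal*, and its cost is denoted by $\mathrm{OPT}$.

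**Definition 1 (Equilibria).** A feasible $\boldsymbol\theta$ is a *stable equilibrium* if no agent remains satisfied after lowering her own contribution. It is an *envy-free equilibrium* if no agent $i$ remains satisfied after exchanging contributions with an agent $j$ who has $\theta_j<\theta_i$.

**Definition 2 (Prices of Stability and Fairness).** $\mathrm{PoS}$ is the infimum of $\mathbf 1^\top\boldsymbol\theta/\mathrm{OPT}$ over stable equilibria. $\mathrm{PoF}$ is the same infimum over envy-free equilibria.

**Definition 3 (Well-behaved utilities).** The utilities are *well-behaved* on a box $\prod_i[0,C_i]$ if there are constants $c_1^i\ge0$ and $c_2^i>0$ such that, throughout the box,
$$\frac{\partial u_i}{\partial\theta_i}\ge c_2^i \qquad\text{and}\qquad 0\le\frac{\partial u_i}{\partial\theta_j}\le c_1^i\quad (j\ne i).$$
As in the original paper, one-sided derivatives are used at the breakpoints of piecewise linear utilities.

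### 2.2 Canonical Examples

Suppose that agent $i$ samples uniformly from a set $X_i$, and that all these sets have size $n$. She draws $\lfloor\theta_i\rfloor$ or $\lceil\theta_i\rceil$ samples, with mean $\theta_i$. All roundings and draws are independent. Let $N_x$ be the total number of times the point $x$ is drawn, and define the *score* of agent $i$ by
$$v_i(\boldsymbol\theta)=\sum_{x\in X_i}\mathbb E[\varphi(N_x)].$$
The two settings correspond to two choices of $\varphi$.

**Linear Utilities.** Take $\varphi(N)=N$ and $u_i=v_i$. Then $\mathbf u(\boldsymbol\theta)=W\boldsymbol\theta$, where $W_{ij}=|X_i\cap X_j|/n$. This is the Gram matrix of the unit vectors $\mathbf 1_{X_i}/\sqrt n$, so it is symmetric and PSD with unit diagonal.

**Random Coverage.** Take $\varphi(N)=\min\{N,1\}$. The utility is the expected accuracy of a classifier that is correct on observed points and correct with probability $1/2$ on the others. Thus $u_i=\frac12+\frac{v_i}{2n}$.

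In both settings, $\varphi$ is non-decreasing and $\min\{N,1\}\le\varphi(N)\le N$.

## 3 Lower Bounds on Price of Stability and Price of Fairness

In this section, we prove Theorem 4 of Blum et al. (2021) with an explicit constant.

**Theorem 1.** *Let $k\ge7$, and let $n=\sqrt k-O(1)$ be the largest integer with $n^2+n+1\le k$. In each of the following settings there is an instance with $k$ agents for which $\mathrm{PoS}\ge n/12$ and $\mathrm{PoF}\ge n/12$:*

*a) random coverage, with uniform distributions on sets of equal size;*

*b) linear utilities, with $W$ symmetric and PSD, $W_{ii}=1$, and $W_{ij}\in\{0,1/n\}$ for $j\neq i$.*

*In both instances the agents share one threshold, the utilities are well-behaved on every bounded box, and equilibria of both kinds exist.*

At a high level, a sample from the core helps $n$ petals, while a sample from a petal helps fewer than two on average. In equilibrium, however, each of at least $n$ loners must match the core's contribution, which cancels her advantage.

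### 3.1 Proof of Theorem 1

There are three kinds of agents, each with a set of $n$ points. A point is *private* if it belongs to only one agent.

- The **core**, agent $0$, has a set $X_0$.
- For each $x\in X_0$ there are $n$ **petals**, each holding $x$ and $n-1$ private points.
- The remaining $r=k-n^2-1$ agents are **loners**, each holding $n$ private points.

The choice of $n$ gives $n\ge 2$ and $n\le r\le 3n+1$. Two agents share at most one point, so $W$ has the required form. Every agent demands a score of $1/2$. That is, $\mu_i=\frac12+\frac1{4n}$ in (a) and $\mu_i=\frac12$ in (b). The three steps below apply to both settings.

**The optimum is cheap.** Let the core contribute $n$, each loner $1/2$, and each petal $0$. Each point of $X_0$ is drawn with probability $1-(1-1/n)^n>1/2$, which satisfies the core and all petals. Each loner has score $1/2$. Hence $\mathrm{OPT}\le n+r/2\le 3n$.

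**The core works no more than a loner.** Let $\boldsymbol\theta$ be a stable or envy-free equilibrium, and let $\ell$ be a loner. She is satisfied by her own contribution $\theta_\ell$ alone. Since $|X_0|=|X_\ell|$, contributing $\theta_\ell$ would also satisfy the core, whatever the others do. So if $\theta_0>\theta_\ell$, the core could lower her contribution to $\theta_\ell$, and she could also swap with $\ell$. The first move violates stability and the second violates envy-freeness. Thus $\theta_0\le\theta_\ell$ for every loner, and
$$n\theta_0\le\sum_{\text{loners }\ell}\theta_\ell. \tag{1}$$

**Every equilibrium is expensive.** A sample drawn by the core lies in $n$ petal sets. A sample drawn by a petal lies in $\frac1n\cdot n+(1-\frac1n)\cdot1<2$ petal sets on average. A loner's sample lies in none. Summing the constraints of the $n^2$ petals, and using $\varphi(N)\le N$ and then (1), we get
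$$\frac{n^2}{2}\;\le\sum_{\text{petals }i}v_i(\boldsymbol\theta)\;\le\; n\theta_0+2\sum_{\text{petals }i}\theta_i\;\le\;2\cdot\mathbf 1^\top\boldsymbol\theta .$$
Therefore $\mathbf 1^\top\boldsymbol\theta\ge n^2/4\ge\frac n{12}\,\mathrm{OPT}$. This proves all four bounds. The two remaining claims of the theorem are checked next.

### 3.2 Is the Instance Well-behaved, and Does It Have Equilibria?

**Derivatives.** Between consecutive integers, $v_i$ is affine in $\theta_j$. Its slope is the expected gain from one more sample of agent $j$, which lies in $[0,1]$. For $j=i$, the gain is $1$ whenever that sample differs from all the others. On $[0,C]^k$, with $C$ an integer, there are at most $kC$ other samples, and each hits a given point with probability at most $1/n$. The slope is therefore at least $(1-1/n)^{kC}>0$. Since $u_i$ is an increasing affine function of $v_i$, the utilities are well-behaved.

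**Equilibria.** If everyone contributes $1/2$, the allocation is feasible and envy-free.

For a stable equilibrium, let the core contribute $0$, each loner $1/2$, and each petal $t$. A petal's score is continuous in $t$, equals $0$ at $t=0$, and is at least $1/2$ at $t=1/2$. Choose $t$ so that it equals $1/2$. All $n$ points of $X_0$ have the same value of $\mathbb E[\varphi(N_x)]$, and a petal's private points have no larger value, so the core is satisfied too. Every contributing agent is exactly at her threshold, and her score is strictly increasing in her own contribution. The allocation is therefore stable. ∎

**Remark.** The gap does not depend on an agent being satisfied with less than one sample. Replace each point by two copies and demand a score of $1$. The same three steps give $\mathrm{OPT}\le 2n+r\le 6n$ and an equilibrium cost of at least $n^2/2$.

## 4 Existence of Equilibria

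Blum et al. (2021, Theorem 2) prove that well-behaved utilities admit a stable equilibrium. They show that best responses are continuous and then apply Brouwer's theorem: a continuous map from a nonempty compact convex subset of $\mathbb R^k$ to itself has a fixed point. We also use Brouwer's theorem, but apply it to the standard projection map of complementarity theory (see Hartman and Stampacchia, 1966; Eaves, 1971), whose continuity is immediate.

**Theorem 2.** *Suppose that $u_i(\vartheta_i,\mathbf 0_{-i})\ge\mu_i$ for each $i$, and let $B=\prod_i[0,\vartheta_i]$. If, on $B$, each $u_i$ is continuous and is strictly increasing in $\theta_i$, then $B$ contains a stable equilibrium.*

Utilities that are well-behaved on $B$ meet these hypotheses. Indeed, $u_i$ is then continuous and strictly increasing in $\theta_i$, and uniformly Lipschitz in the other coordinates.

*Proof.* Let $F_i(\boldsymbol\theta)$ be the point of $[0,\vartheta_i]$ nearest to $\theta_i+\mu_i-u_i(\boldsymbol\theta)$. The map $F:B\to B$ is continuous, so it has a fixed point $\boldsymbol\theta$.

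If $u_i(\boldsymbol\theta)<\mu_i$, then $\theta_i=\vartheta_i$, and monotonicity gives $u_i(\boldsymbol\theta)\ge\mu_i$, a contradiction. So $\boldsymbol\theta$ is feasible. If $u_i(\boldsymbol\theta)>\mu_i$, then $\theta_i=0$. Thus each contributing agent is exactly at her threshold, and she would fall below it by contributing less. ∎

## 5 Structure of Equilibria for Linear Utilities

Let $\mathbf u(\boldsymbol\theta)=W\boldsymbol\theta$, where $W\in[0,1]^{k\times k}$ is symmetric and PSD with unit diagonal. Directly from Definition 1, a feasible $\mathbf e$ is stable if and only if
$$(W\mathbf e)_i=\mu_i\quad\text{whenever } e_i>0. \tag{2}$$

The next result is Theorem 6 of Blum et al. (2021). The identity in the first half of our proof appears in theirs. In the second half, we replace their eigenvector argument with the usual uniqueness argument for symmetric PSD complementarity problems (see Cottle, Pang, and Stone, 1992).

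**Theorem 3.** *Let all thresholds equal $\mu$. Let $\mathbf e$ be a stable equilibrium of least cost, and let $S=\{i:e_i>0\}$. Then $\mathbf e$ restricted to $S$ is socially optimal for the problem containing only the agents in $S$. Moreover, every social optimum of that problem, extended by zeros, is a least-cost stable equilibrium of the full problem.*

*Proof.* We may assume $\mu>0$, since otherwise $S$ is empty. Let $\mathbf x\ge\mathbf 0$ vanish outside $S$ and satisfy the agents in $S$. By (2),
$$\mu\,\mathbf 1^\top\mathbf x=\mathbf x^\top W\mathbf e=\mathbf e^\top W\mathbf x\ge\mu\,\mathbf 1^\top\mathbf e,$$
which proves the first claim.

If $\mathbf x$ is also optimal for $S$, then equality holds, so $(W\mathbf x)_i=\mu$ for all $i\in S$. Now $\mathbf d=\mathbf x-\mathbf e$ vanishes outside $S$ and $W\mathbf d$ vanishes on $S$. Hence $\|W^{1/2}\mathbf d\|_2^2=\mathbf d^\top W\mathbf d=0$, and so $W\mathbf x=W\mathbf e$. Thus $\mathbf x$ is feasible, satisfies (2), and costs the same as $\mathbf e$. ∎

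The same quadratic form, familiar from potential functions for network games (Bramoullé, Kranton, and D'Amours, 2014), shows that the bound on $\mathrm{PoS}$ in Theorem 1(b) is tight up to a constant.

**Proposition 4.** *For $W$ as above and any thresholds, every stable equilibrium costs at most $\sqrt k\cdot\mathrm{OPT}$.*

*Proof.* Let $\mathbf e$ be stable, let $\mathbf x$ be feasible, and put $\mathbf d=\mathbf x-\mathbf e$. By (2), $\mathbf e^\top W\mathbf d\ge0$. Therefore
$$\mathbf x^\top W\mathbf x=\mathbf e^\top W\mathbf e+2\,\mathbf e^\top W\mathbf d+\mathbf d^\top W\mathbf d\ge\mathbf e^\top W\mathbf e.$$
By Cauchy–Schwarz and the bounds on the entries of $W$,
$$\frac{(\mathbf 1^\top\mathbf e)^2}{k}\le\|\mathbf e\|_2^2\le\mathbf e^\top W\mathbf e\le\mathbf x^\top W\mathbf x\le(\mathbf 1^\top\mathbf x)^2. \qquad ∎$$

## 6 Conclusion

Once an instance contains agents who work alone, stability and envy-freeness put the same cap on its most useful agent. About $\sqrt k$ such agents add only $O(\sqrt k)$ to the social optimum, yet they cancel the savings that the core could offer in equilibrium. The $\Omega(\sqrt k)$ gap then follows by counting samples, for linear and coverage utilities alike.

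## References

Blum, A., Haghtalab, N., Phillips, R. L., and Shao, H. (2021). One for one, or all for all: Equilibria and optimality of collaboration in federated learning. *International Conference on Machine Learning*. arXiv:2103.03228.

Bramoullé, Y., Kranton, R., and D'Amours, M. (2014). Strategic interaction and networks. *American Economic Review*, 104(3).

Cottle, R. W., Pang, J.-S., and Stone, R. E. (1992). *The Linear Complementarity Problem*. Academic Press.

Eaves, B. C. (1971). On the basic theorem of complementarity. *Mathematical Programming*, 1.

Haghtalab, N., Qiao, M., and Yang, K. (2024). Platforms for efficient and incentive-aware collaboration. arXiv:2402.15169.

Hartman, P. and Stampacchia, G. (1966). On some non-linear elliptic differential-functional equations. *Acta Mathematica*, 115.

Procaccia, A. D., Shao, H., and Shapira, I. (2025). Incentives in federated learning with heterogeneous agents. arXiv:2509.21612.
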